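# The Computational Price of Macro-F1 Is Cubic in the Per-Class Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how closely a polynomial-time learner can approach the optimal macro-F1 score in multiclass classification. We give a reduction to cost-sensitive classification that attains, to any fixed accuracy, the class average of $F_k-9F_k(1-F_k)^3$, where $F_k$ are the per-class scores of any competing classifier. Conversely, at every level $F$, avoiding a loss of order $F(1-F)^3$ is NP-hard. We prove matching bounds of this kind for mean intersection over union and for every macro-$F_\beta$ score. Finally, we show that a second reduction avoids the loss altogether under a margin condition, and that the margin it requires is optimal up to a constant.

## 1 Introduction

Classifiers for problems with many unbalanced classes are routinely evaluated by computing the F1 score of each class and averaging. This is the *macro-F1* score. Its counterpart in image segmentation is the mean intersection over union (IoU). Both scores are sums of ratios, and the ratios are coupled, because each example can be given to only one class. In this paper we ask how well these scores can be optimized in time polynomial in the number of classes. Published methods with guarantees fall into two groups.

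The first group treats one class at a time. For a single F-measure, the optimal classifier thresholds the class probability, and it can be found by a one-dimensional search over cost-sensitive problems (Koyejo et al., 2014; Lipton et al., 2014; Parambath et al., 2014). This also handles multilabel prediction, where the classes do not interact. In the multiclass setting, several classes can claim the same example, and these results do not say how to choose among them.

The second group optimizes over confusion matrices. Narasimhan et al. (2015, 2024) obtain efficient consistent algorithms when the score is concave or is a single ratio of linear functions. Schultheis et al. (2024) extend the concave case to budgeted multilabel prediction. Macro-F1 belongs to neither family, and the consistent method available for it is a search that is exponential in the number of classes. General sums of ratios are NP-hard to optimize (Freund and Jarre, 2001), but this leaves open how much of the score an efficient learner has to give up.

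We answer this question up to a constant factor. A class on which the competitor scores $F$ costs our learner $O(F(1-F)^3)$, and no polynomial-time algorithm improves on this order at any $F$ unless P = NP. The cost is small when the classes can be predicted well. For example, if the competitor scores $0.9$ on each class, we guarantee $0.898$. The guarantee needs no assumption on the distribution, and it holds against any family of classifiers with finite VC dimension and a cost-sensitive classification algorithm.

We also identify when the cost disappears. Suppose that every class has an optimal score of at least $1-\gamma$, and that the class-conditional density of examples near the optimal decision boundary is at most $\kappa$. If $\kappa\gamma$ is below a small constant, then $O(\log(1/\varepsilon))$ cost-sensitive problems suffice to come within $\varepsilon$ of the optimum. If $\kappa\gamma$ may be a large constant, then the full cubic hardness returns.

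Our main new ingredient is a linear lower bound on each class's IoU, together with a proof that all of these bounds can be made tight to third order simultaneously. The remaining tools are known. Mixing cost-sensitive classifiers by the Frank–Wolfe method is due to Narasimhan et al. (2015). To pass from known class probabilities to samples, we use multiaccuracy and outcome indistinguishability (Hébert-Johnson et al., 2018; Gopalan et al., 2023; Hu et al., 2023). Our second reduction is a many-ratio version of the iteration of Dinkelbach (1967).

Section 2 defines the problem. Section 3 gives the two reductions and their guarantees, and Section 4 gives the matching lower bounds. The proofs are in the appendices.

## 2 Problem Formulation

Examples are pairs $(X,Y)$ with $X\in\mathcal X$ and $Y\in\{0,1,\dots,K\}$. The label $0$ is an optional background label that is not scored, and it may have probability zero. For $k\in[K]$, let $p_k=\mathbb P[Y=k]\ge p_{\min}>0$ and $\eta_k(x)=\mathbb P[Y=k\mid X=x]$. We write $a_+=\max\{a,0\}$.

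### 2.1 Scores

A *classifier* is a measurable map $h:\mathcal X\to[0,1]^K$ with $\sum_k h_k\le1$. It predicts $k$ with probability $h_k(x)$ and otherwise abstains. It is *complete* if it never abstains. Given a parameter $\rho>0$, define
$$
r_k(h)=\frac{\mathbb E[\eta_kh_k]}{p_k},\qquad
v_k(h)=\frac{\rho\,\mathbb E[(1-\eta_k)h_k]}{p_k},\qquad
J_k(h)=\frac{r_k(h)}{1+v_k(h)}.
$$
Thus $r_k$ is the recall, and $v_k$ measures false positives.

**Definition 1.** For fixed rationals $\rho>0$ and $b\in(0,1]$, the *macro score* is
$$
M(h)=\frac1K\sum_{k=1}^K\phi(J_k(h)),\qquad \phi(J)=\frac{J}{b+(1-b)J}.
$$

On $[0,1]$, the function $\phi$ is concave, with $\phi(0)=0$, $\phi(1)=1$, $b\le\phi'\le1/b$ and $|\phi''|\le2/b^2$.

**Example 1 (F1 and IoU).** Macro-F1 is the case $\rho=1$, $b=1/2$. The score of class $k$ is then $F_k(h)=2\,\mathbb E[\eta_kh_k]/D_k(h)$, where $D_k(h)=p_k+\mathbb E[h_k]$. Mean IoU is the case $\rho=b=1$.

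**Example 2 ($F_\beta$).** Macro-$F_\beta$ is the case $\rho=1/\beta^2$, $b=\beta^2/(1+\beta^2)$.

### 2.2 Efficient Optimization

We first assume that the distribution is given as a *table*, which lists finitely many points with their rational probabilities and vectors $\eta(x)$. Section 3.3 removes this assumption. "Polynomial time" allows polynomial dependence on $K$ and $1/p_{\min}$.

Abstaining is natural when there is a background label. When it is not allowed, we can predict class $1$ instead. This changes only one term of $M$, so it costs at most $1/K$. If $K$ is too small for that cost to be acceptable, then an exhaustive search is affordable. Our results therefore cover both conventions.

## 3 Reductions to Cost-sensitive Classification

### 3.1 Plug-in Rules

A cost-sensitive problem with class-dependent costs asks us to maximize $\sum_k\mathbb E[u_kh_k]$, where each *gain* $u_k(x)$ is an affine function of $\eta_k(x)$. It is solved by the *plug-in rule*, which predicts the class with the largest gain and abstains if no gain is positive. Ties go to the smallest index. Among complete classifiers, the solution is the same rule without abstention.

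### 3.2 Reduction

Let $J_k^\circ$ be the unique $s\in(0,1]$ that satisfies $\mathbb E[(\eta_k-\rho s(1-\eta_k))_+]=sp_k$. This is the best value of $J_k$ when all other classes are ignored. For a table, the equation is piecewise linear and can be solved exactly by sorting. Define
$$
e_k(x)=\frac{\eta_k(x)-\rho J_k^\circ(1-\eta_k(x))}{p_k},\qquad
t_k(h)=\mathbb E[e_kh_k]=r_k(h)-J_k^\circ v_k(h).
$$
Then $t_k(h)\le\mathbb E[(e_k)_+]=J_k^\circ$. With $\sigma_k=v_k(h)/(1+v_k(h))$, the definitions give
$$
J_k(h)=(1-\sigma_k)\,t_k(h)+\sigma_kJ_k^\circ\;\ge\;t_k(h). \tag{1}
$$

So the linear function $t_k$ is a lower bound on the ratio $J_k$. For a given $h$, the gap can be of order $(1-J_k(h))^2$. The next lemma shows that a modification of $h$ reduces this gap for all classes at once. Let
$$
G(J)=(1-J)^2(1-\rho J)_+,\qquad
\psi(J)=\Bigl(J-c_\rho\frac{G(J)}{J}\Bigr)_+,\qquad\psi(0)=0,
$$
where $c_\rho=25/64$ for $\rho=1$ and $c_\rho=9/8$ otherwise. Call a classifier *admissible* if, for every $k$, it has $h_k=0$ wherever $e_k\le0$.

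**Lemma 1 (Repair).** For every classifier $h$ there is an admissible classifier $h'$ such that $t_k(h')\ge\psi(J_k(h))$ for all $k$.

To see where the third power comes from, take $\rho=1$. An accurate class wants only points on which its probability is at least about $1/2$. Two accurate classes can therefore both want a point only if it is nearly worthless to each of them. The proof extends this observation to classes with arbitrary scores and frequencies.

By (1) and Lemma 1, it suffices to maximize the concave function $\frac1K\sum_k\phi(t_k(h))$ over admissible classifiers. Algorithm 1 does so by keeping one multiplier per class and mixing the best responses to the multipliers.

> **Algorithm 1.** Reduction for macro scores
>
> Input: a table and a number of rounds $T$.
>
> Compute $J_k^\circ$ for all $k$, and set $\hat h=0$.
>
> For $i=0,\dots,T-1$:
> 1. Set $\lambda_k=\phi'(t_k(\hat h))$ for all $k$.
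> 2. Let $f$ be the plug-in rule with gains $\lambda_ke_k$.
> 3. Set $\hat h\leftarrow\hat h+\frac{2}{i+2}(f-\hat h)$.
>
> Return $\hat h$.

**Theorem 1.** Let $\Psi(h)=\frac1K\sum_k\phi(\psi(J_k(h)))$.

(a) With $T=\lceil4/(b^2\varepsilon)\rceil$, Algorithm 1 runs in time polynomial in the table size and $1/\varepsilon$. Its output satisfies $M(\hat h)\ge\Psi(h)-\varepsilon$ for every classifier $h$.

(b) For each fixed $\varepsilon>0$, a polynomial-time algorithm returns a complete $\hat h$ with $M(\hat h)\ge\Psi(h)-\varepsilon$ for every complete $h$.

Lemma 1 and Theorem 1 are proved in Appendix A. There we also check that
$$
\phi(J)-\phi(\psi(J))\le C\,J\,G(J) \tag{2}
$$
for a constant $C$ that depends only on $\rho$ and $b$.

**Example 3 (F1 and IoU).** For macro-F1, the guarantee implies
$$
M(\hat h)\ge\frac1K\sum_k\Bigl[F_k(h)-9F_k(h)\bigl(1-F_k(h)\bigr)^3\Bigr]-\varepsilon. \tag{3}
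$$
The form in Theorem 1 is sharper. Classes with scores $0.8$, $0.9$ and $0.95$ are credited with at least $0.784$, $0.898$ and $0.9497$. For mean IoU, all multipliers equal one, so the output is a single plug-in rule.

**Example 4 ($F_\beta$).** For $\beta>1$, the factor $1-\rho J$ stays away from zero, and the loss is quadratic in the per-class error. For $\beta<1$, there is no loss on any class with $F_\beta\ge(1+\beta^2)/2$. Macro-F1 lies at the transition between these two regimes.

### 3.3 Learning from Samples

Let $\mathcal H$ be a family of maps $\mathcal X\to[K]$. Assume that for each $k$ the sets $\{x:h(x)=k\}$, $h\in\mathcal H$, have VC dimension at most $d_{\mathcal H}$. A *cost-sensitive oracle* takes examples $x_i$ with cost vectors $C_i\in\mathbb R^K$ and returns a minimizer of $\sum_iC_i(h(x_i))$ over $\mathcal H$.

**Theorem 2.** Given $\varepsilon$, $\delta$, $p_{\min}$ and $d_{\mathcal H}$, there is a learner that uses
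$$
\widetilde O\Bigl(\frac{d_{\mathcal H}+K+\ln(1/\delta)}{(\varepsilon p_{\min})^4}\Bigr)\text{ examples},\qquad
O\Bigl(\frac{K}{(\varepsilon p_{\min})^2}\Bigr)\text{ oracle calls},
$$
and polynomially many arithmetic operations and classifier evaluations. With probability at least $1-\delta$, its output satisfies $M(\hat h)\ge\Psi(Q)-\varepsilon$ for every mixture $Q$ of classifiers in $\mathcal H$. For each fixed $\varepsilon$, the same guarantee is attained with polynomial resources by a complete $\hat h$.

The proof, in Appendix B, applies Theorem 1 to estimated class probabilities. The estimates need not be close to $\eta$. They only need to pass a few tests involving $\mathcal H$ and $\hat h$. In general, $\hat h$ is not itself a mixture over $\mathcal H$.

### 3.4 Consistency under a Margin Condition

We now specialize to macro-F1. For an optimal classifier $h^\star$, write $F_k^\star=F_k(h^\star)$, $D_k^\star=D_k(h^\star)$ and $u_k^\star=(2\eta_k-F_k^\star)/D_k^\star$. The derivative of $M$ at $h^\star$ in the direction of $h$ is $\frac1K\sum_k\mathbb E[u_k^\star(h_k-h_k^\star)]$. Hence, almost surely, $h^\star$ chooses only options with the largest gain, where abstaining has gain zero. The *margin* of class $k$ is
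$$
\Delta_k(x)=D_k^\star\,\Bigl|u_k^\star(x)-\max\bigl\{0,\max_{j\ne k}u_j^\star(x)\bigr\}\Bigr|.
$$
It is the distance from $2\eta_k(x)$ to the threshold at which the decision about $k$ changes. We use a class-conditional version of the condition of Mammen and Tsybakov (1999).

**Assumption 1.** For some $\gamma\in(0,1/4]$ and $\kappa>0$, there is an optimal classifier such that, for all $k$ and $s>0$,
$$
F_k^\star\ge1-\gamma,\qquad \mathbb P[\Delta_k(X)\le s\mid Y=k]\le\kappa s .
$$

We allow each cost-sensitive problem to be solved approximately. A *$\zeta$-accurate response* to gains $u_k$ is a classifier $h$ that maximizes $\frac1K\sum_k\mathbb E[u_kh_k]$ to within $\zeta$. It comes with estimates satisfying $|\hat F_k-F_k(h)|\le\zeta$ and $|\hat D_k-D_k(h)|\le\zeta p_k$.

> **Algorithm 2.** Iterated reweighting for macro-F1
>
> Input: $\gamma$, $T$, and estimates $\hat p_k\in[p_k/2,\,2p_k]$.
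>
> Set $\theta_k=1$ and $d_k=2\hat p_k$ for all $k$.
>
> Repeat $T$ times:
> 1. Obtain a $\zeta$-accurate response $h$ to the gains $u_k=(2\eta_k-\theta_k)/d_k$.
> 2. Set $\theta_k$ to $\hat F_k$ clipped to $[1-\gamma,1]$, and $d_k$ to $\hat D_k$ clipped to $[\hat p_k/2,\,8\hat p_k]$.
>
> Return the last $h$.

**Theorem 3.** There are absolute constants $c_0,C_0>0$ with the following property. If Assumption 1 holds with $\kappa\gamma\le c_0$, and $\zeta\le1$, then the output of Algorithm 2 satisfies
$$
M(h)\ge M(h^\star)-C_0\bigl(2^{-T}+\sqrt\zeta\bigr).
$$

The proof is in Appendix C. For a table we can take $\zeta=0$. As in Theorem 1(b), we then also obtain a polynomial-time approximation scheme for complete classifiers.

For a general distribution, we can use the plug-in rule with an estimate $\hat\eta$. Since $d_k\ge p_k/4$, its suboptimality is at most $\frac8K\sum_k\mathbb E|\hat\eta_k-\eta_k|/p_k$. The estimates $\hat F_k$ and $\hat D_k$ need $O(\ln(KT/\delta)/(\zeta p_{\min})^2)$ fresh examples per round. Thus, under the conditions of Theorem 3, any $L_1$-consistent estimator of $\eta$ yields a consistent learner for macro-F1 with abstention, at polynomial extra cost.

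## 4 Lower Bounds

A single family of instances shows that both reductions are optimal up to constants.

**Theorem 4.** There is a constant $c_1'>0$, depending only on $\rho$ and $b$, such that the following holds for every rational $J\in(0,1)$ with $\rho J<1$.

(a) It is NP-hard to estimate the optimal macro score of a table to within $c_1'\,J\,G(J)$, with or without abstention. This holds on tables with equally likely classes, no background label, and an optimal classifier $h^\star$ such that
$$
|J_k(h^\star)-J|\le J(1-J)(1-\rho J)/100\quad\text{for all }k.
$$

(b) For macro-F1 and $J=1-\gamma$ with $\gamma\le1/4$, these tables satisfy Assumption 1 with $\kappa=C_1/\gamma$, where $C_1$ is an absolute constant.

The proof is in Appendix D. On these tables, $J_k(h^\star)\,G(J_k(h^\star))\le2J\,G(J)$. So Theorem 1 and (2) give a loss of $O(J\,G(J))$, while Theorem 4 rules out a small multiple of the same quantity. Unless P = NP, the polynomial-time loss at level $J$ is therefore
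$$
\Theta\bigl(J(1-J)^2(1-\rho J)_+\bigr).
$$
For macro-F1 this is $\Theta(F(1-F)^3)$.

The lower bound also applies to learners. A table can be sampled efficiently, and the family of all maps on its points has a trivial oracle and polynomial VC dimension. A polynomial-time learner that beat the bound with an efficiently evaluable classifier would thus imply NP $\subseteq$ BPP.

## 5 Conclusion

We determined the order of the loss that computation imposes on macro-F1, mean IoU and macro-$F_\beta$, at every level of per-class accuracy. For macro-F1, we also located the margin at which this loss disappears.

Our upper and lower bounds differ by constant factors that we have not tried to close. In particular, Theorem 1 gives no credit for a class whose F1 score is at most $1/2$. In that range a constant fraction of the score must be lost, but we do not determine the fraction. Without abstention, our running time for accuracy finer than $1/K$ is exponential in $1/\varepsilon$.

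## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $w_k=(1-\eta_k)/\eta_k\in[0,\infty]$ be the odds against class $k$. Define
$$
a_k=\mathbf 1\{w_k<1\}\,(1-w_k/\rho)_+,\qquad a=\sum_ka_k,\qquad
h_k'=\mathbf 1\{e_k>0\}\bigl(a_k+(1-a)h_k\bigr).
$$
At each point, at most one class has $w_k<1$. So $a\le1$, and $h'$ is an admissible classifier. In particular, $t_k(h')\ge0$.

Fix $k$, and write $J,r,v,\sigma$ for its quantities under $h$. We may assume $J>0$. Since $r\le1$, we have $\sigma\le1-J$. By (1) and $J_k^\circ=\mathbb E[(e_k)_+]$,
$$
J\le\mathbb E[(e_k)_+h_k]+\sigma\,\mathbb E[(e_k)_+(1-h_k)].
$$
Also, $a_k+(1-a)h_k=h_k+a_k(1-h_k)-(a-a_k)h_k$. Therefore
$$
J-t_k(h')\le
\underbrace{\mathbb E\bigl[(\sigma-a_k)_+(e_k)_+(1-h_k)\bigr]}_{A_1}
+\underbrace{\mathbb E\bigl[(a-a_k)(e_k)_+h_k\bigr]}_{A_2}.
$$
Let $\tau=\rho J$. Because $J\le J_k^\circ$,
$$
p_ke_k\le\eta_k-\tau(1-\eta_k). \tag{4}
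$$

*The term $A_1$.* Consider a point with $e_k>0$ and $\sigma>a_k$. Either $w_k\ge1$, or $1-w_k/\rho\le a_k<1-J$, in which case $w_k>\tau$. Thus $w_k\ge\min\{1,\tau\}$, and (4) gives
$$
p_ke_k\le\eta_k(1-\tau w_k)\le\eta_k(1-\tau^2)_+\le2\eta_k(1-\tau)_+ .
$$
Since $\mathbb E[\eta_k(1-h_k)]=p_k(1-r)$, we get $A_1\le2\sigma(1-r)(1-\tau)_+$.

*The term $A_2$.* Consider a point with $e_k>0$ and $a_j>0$ for some $j\ne k$. From $\eta_k\le1-\eta_j$ we get $\eta_k/(1-\eta_k)\le w_j$. So (4) gives $p_ke_k\le(1-\eta_k)(w_j-\tau)$, and hence $\tau<w_j<\min\{1,\rho\}$. It follows that
$$
a_j=1-w_j/\rho\le1-J,\qquad (w_j-\tau)/\rho\le1-\tau .
$$
The second inequality is immediate for $\rho\ge1$. For $\rho<1$, its left side is at most $1-J\le1-\tau$. Since $\rho\,\mathbb E[(1-\eta_k)h_k]=p_kv$, we get $A_2\le v(1-J)(1-\tau)_+$.

*Combining the terms.* If $J=1$, then $v=\sigma=0$ and both terms vanish. Otherwise, let $z=Jv/(1-J)$. Then $1-r=(1-J)(1-z)$, so $z\in[0,1]$. Using $\sigma\le v=z(1-J)/J$,
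$$
A_1+A_2\le\frac{G(J)}J\bigl(2z(1-z)+z\bigr)\le\frac98\cdot\frac{G(J)}J .
$$

*The case $\rho=1$.* Here both pointwise bounds improve. For $A_1$, we have $(\sigma-a_k)_+(1-Jw_k)_+\le\sigma(1-J)$. This is clear if $w_k\ge1$. If $w_k<1$, then $w_k=1-a_k$, and
$$
(\sigma-a_k)(1-J+Ja_k)=\sigma(1-J)-a_k(1-J-\sigma J)-Ja_k^2\le\sigma(1-J).
$$
For $A_2$, we have $a_j(w_j-J)=(1-w_j)(w_j-J)\le(1-J)^2/4$. Hence
$$
A_1+A_2\le\frac{G(J)}J\Bigl(z(1-z)+\frac z4\Bigr)\le\frac{25}{64}\cdot\frac{G(J)}J.\qquad\blacksquare
$$

The next lemma handles a small number of classes. It uses the exponentiated-gradient method for zero-sum games (Freund and Schapire, 1996), as applied to linearly constrained classification by Agarwal et al. (2018). Let $g_1,\dots,g_K$ be affine functions of $h$ with $|g_k|\le R$. After $O(R^2\ln(2K)/\nu^2)$ minimizations of convex combinations of the $g_k$, the average $\bar h$ of the minimizers satisfies $\max_kg_k(\bar h)\le\min_h\max_kg_k(h)+\nu$.

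**Lemma 2 (Few classes).** Given a table, we can find a mixture of complete plug-in rules whose score is within $2\nu/b$ of the best complete classifier. The running time is $(1+1/\nu)^K$ times a polynomial in the table size, $1/p_{\min}$ and $1/\nu$.

**Proof.** For each $s\in(\nu\mathbb Z\cap[0,1])^K$, apply the method over complete classifiers with $g_k=s_k(1+v_k)-r_k$ and $R=1+\rho/p_{\min}$. Each minimization is solved by a plug-in rule. Return the result with the best score. When $s$ is the optimal vector $(J_k)_k$ rounded down, the min-max value is at most zero. The corresponding result has $J_k\ge s_k-\nu$ for all $k$, and $\phi'\le1/b$. $\blacksquare$

**Proof of Theorem 1.** The vectors $(t_k(h))_k$ of admissible classifiers form a compact convex subset of $[0,1]^K$. Since $\lambda_k>0$, the rule $f$ is admissible and maximizes $\sum_k\lambda_kt_k$ over this set. Algorithm 1 is therefore the Frank–Wolfe method for $\Phi(t)=\frac1K\sum_k\phi(t_k)$.

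After $T\ge1$ steps, this method has error at most $2C_\Phi/(T+2)$, where $C_\Phi$ is the curvature constant (Jaggi, 2013, Theorem 1). Here $C_\Phi\le\max|\phi''|\le2/b^2$. By (1) and Lemma 1,
$$
M(\hat h)\ge\Phi(t(\hat h))\ge\Phi(t(h'))-\varepsilon\ge\Psi(h)-\varepsilon,
$$
which proves (a).

For (b), if $K\ge2/\varepsilon$, apply (a) with $\varepsilon/2$ and replace abstentions by class $1$. Otherwise, apply Lemma 2 with $\nu=b\varepsilon/2$ and use $M\ge\Psi$. $\blacksquare$

**Proof of (2) and (3).** Let $J_0=1/(4\max\{1,\rho\})$. For $J\le J_0$ we have $G(J)\ge27/64$, and so $\psi(J)=0$ and $J-\psi(J)\le\frac{64}{27}JG(J)$. For $J\ge J_0$ we have $J-\psi(J)\le c_\rho J_0^{-2}JG(J)$. Together with $\phi'\le1/b$, this proves (2). Because $G(J)/J$ is nonincreasing and is Lipschitz on $[J_0,1]$, it also follows that $\psi$ is nondecreasing and Lipschitz.

For (3), let $F=2J/(1+J)$. If $F\le1/2$, then $F-9F(1-F)^3\le0$. Otherwise $F^2(2-F)\ge3/8$, and concavity of $\phi$ gives
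$$
\frac{\phi(\psi(J))}{F}\ge\frac{\psi(J)}J\ge1-\frac{25}8\cdot\frac{(1-F)^3}{F^2(2-F)}\ge1-9(1-F)^3.\qquad\blacksquare
$$

## B Proof of Theorem 2

Assume $\varepsilon\le1$. Let $\nu=c\,\varepsilon p_{\min}$ for a small constant $c\le1/6$ that depends on $\rho$ and $b$. The learner maintains a function $\hat\eta$ from $\mathcal X$ to $\{q\in\mathbb R_+^K:\sum_kq_k\le1\}$, initially zero.

Each round draws a fresh sample of size $n$, with empirical mean $\widehat{\mathbb E}$. A pair $(k,g)$ with $g:\mathcal X\to[-1,1]$ is a *violation* if
$$
\widehat{\mathbb E}\bigl[(\mathbf 1\{Y=k\}-\hat\eta_k(X))\,g(X)\bigr]>2\nu .
$$
The learner looks for a violation in the following order, trying every $k$ at each step.

1. It tries $g=1$ and $g=-1$.
2. It tries all $g=\mathbf 1\{h=k\}$ with $h\in\mathcal H$, using one oracle call per class.
3. It runs Algorithm 1 with accuracy $\varepsilon/2$ on the table formed by the sample points and $\hat\eta$. The output $\hat h$ is a mixture of plug-in rules in $\hat\eta$, so it is defined on all of $\mathcal X$. It tries $g=-\hat h_k$.

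At the first violation, the learner adds $\nu g$ to $\hat\eta_k$, projects pointwise onto the allowed set, and starts a new round. If there is no violation, it returns $\hat h$. The function $\hat\eta$ is evaluated at a point by replaying the updates.

**Concentration.** Condition on the earlier rounds. The set on which a plug-in rule in $\hat\eta$ predicts $k$ is an intersection of at most $K$ halfplanes, each in a fixed pair of coordinates of $\hat\eta$. These sets have VC dimension $O(K\ln(2K))$.

For a class of indicators $g$ with VC dimension $V$ and a fixed function $|w(X,Y)|\le1$, the standard Rademacher bound gives
$$
\sup_g\bigl|\widehat{\mathbb E}[wg]-\mathbb E[wg]\bigr|=O\Bigl(\sqrt{(V+\ln(1/\delta'))/n}\Bigr)
$$
with probability $1-\delta'$ (Boucheron et al., 2005, Section 3). The bound extends to mixtures. Apply it to all the test functions above, with $w=1$, $w=\mathbf 1\{Y=k\}$ and $w=\mathbf 1\{Y=k\}-\hat\eta_k$. For $n=\widetilde O((d_{\mathcal H}+K+\ln(1/\delta))/\nu^2)$, with probability $1-\delta$, all deviations in the first $1+\nu^{-2}$ rounds are at most $\nu$. Assume this event.

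**Termination.** A violation has $\mathbb E[(\eta_k-\hat\eta_k)g]>\nu$. Projection does not increase the distance to $\eta$, so each update lowers $\mathbb E\|\eta-\hat\eta\|_2^2$ by at least $2\nu^2-\nu^2$. This quantity is at most $1$ initially, so there are at most $\nu^{-2}$ updates.

**The output.** Let tildes denote quantities of the final table. Write $\mathrm{TP}_k=\mathbb E[\eta_kh_k]$ and $\mathrm{FP}_k=\mathbb E[h_k]-\mathrm{TP}_k$. Because there is no violation, $|\tilde p_k-p_k|\le3\nu$, and for every mixture $Q$,
$$
\begin{aligned}
\widetilde{\mathrm{TP}}_k(Q)&\ge\mathrm{TP}_k(Q)-3\nu,&
\widetilde{\mathrm{FP}}_k(Q)&\le\mathrm{FP}_k(Q)+4\nu,\\
\mathrm{TP}_k(\hat h)&\ge\widetilde{\mathrm{TP}}_k(\hat h)-3\nu,&
\mathrm{FP}_k(\hat h)&\le\widetilde{\mathrm{FP}}_k(\hat h)+4\nu .
\end{aligned}
$$
We have $J_k=\mathrm{TP}_k/(p_k+\rho\,\mathrm{FP}_k)\le1$, and all denominators are at least $p_{\min}/2$. With $\nu'=(12+8\rho)\nu/p_{\min}$, it follows that
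$$
\tilde J_k(Q)\ge J_k(Q)-\nu',\qquad J_k(\hat h)\ge\tilde J_k(\hat h)-\nu'.
$$
Both $\phi$ and $\psi$ are nondecreasing and Lipschitz, so Theorem 1 gives
$$
M(\hat h)\ge\tilde M(\hat h)-O(\nu')\ge\tilde\Psi(Q)-\varepsilon/2-O(\nu')\ge\Psi(Q)-\varepsilon/2-O(\nu').
$$
For small enough $c$, this is at least $\Psi(Q)-\varepsilon$.

To obtain a complete classifier when $K\ge2/\varepsilon$, run the learner with $\varepsilon/2$ and replace abstentions by class $1$. When $K<2/\varepsilon$, use Lemma 2 in step 3. The analysis is unchanged. $\blacksquare$

## C Proof of Theorem 3

In this appendix, $\lesssim$ hides absolute constants, and $\|\cdot\|$ is the root mean square over $k$. Since $F_k^\star\ge1/2$, we have $D_k^\star\in[p_k,4p_k]$. The clipping intervals therefore contain $F_k^\star$ and $D_k^\star$, and we always have $d_k\in[p_k/4,16p_k]$.

Fix a round, with gains $u_k$ and response $h$. Define the band $\mathcal B_k=\{x:|2\eta_k(x)-1|\le2\gamma\}$ and the quantities
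$$
\mathcal E_k=|\theta_k-F_k^\star|+\frac{\gamma|d_k-D_k^\star|}{p_k},\qquad
\mu_k=\frac{\mathbb E[\eta_k|h_k-h_k^\star|]}{p_k},
$$
$$
o_k=\frac{\mathbb E\bigl[|2\eta_k-1|\,|h_k-h_k^\star|\,\mathbf 1\{X\notin\mathcal B_k\}\bigr]}{p_k}.
$$
Note that $\mathcal E_k\le17\gamma\le5$. On the band, $\eta_k\ge1/4$ and $|2\eta_k-F_k^\star|\le3\gamma$. In particular,
$$
\mathbb E\bigl[|h_k-h_k^\star|\,\mathbf 1\{X\in\mathcal B_k\}\bigr]\le4p_k\mu_k. \tag{5}
$$
Off the band, both $|2\eta_k-\theta_k|$ and $|2\eta_k-F_k^\star|$ lie between $\frac12|2\eta_k-1|$ and $\frac32|2\eta_k-1|$.

**Step 1: there is little disagreement off the bands.** Let $R=\max\{0,\max_ju_j\}-\sum_ju_jh_j$, so that $\mathbb E[R]\le K\zeta$.

Suppose that $2\eta_k>1+2\gamma$ at a point. Then $k$ is the only class with a positive gain, under both $u$ and $u^\star$. So $h_k^\star=1$ and $R=\sum_j|u_j|\,|h_j-h_j^\star|$.

At any other point, every class that is off its band has negative gains and $h_j^\star=0$, while $R\ge\sum_j(-u_j)_+h_j$. In both cases, $R\ge\sum_{j:\,x\notin\mathcal B_j}|u_j|\,|h_j-h_j^\star|$. Hence
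$$
\frac1K\sum_ko_k\lesssim\zeta. \tag{6}
$$

**Step 2: disagreement is costly.** Let $R^\star=\sum_ku_k^\star(h_k^\star-h_k)$. We claim that, pointwise,
$$
\sum_k|h_k-h_k^\star|\,\Delta_k/D_k^\star\le2R^\star .
$$
A class whose gain is not maximal has $h_k^\star=0$, and $\Delta_k/D_k^\star$ is its gap to the maximum. These classes contribute at most $R^\star$ in total. A class that is the unique best option contributes $1-h_k$ times its lead over the next option, which is also at most $R^\star$. Classes tied for the maximum contribute zero. This proves the claim.

By Assumption 1, for every $s\ge0$,
$$
\mathbb E\bigl[|h_k-h_k^\star|\Delta_k\bigr]\ge p_k\,\mathbb E\bigl[|h_k-h_k^\star|\Delta_k\mid Y=k\bigr]\ge p_k\,s(\mu_k-\kappa s).
$$
Taking $s=\mu_k/(2\kappa)$ gives $\mathbb E[R^\star]/K\ge\|\mu\|^2/(32\kappa)$.

**Step 3: accurate parameters imply little disagreement.** Since the response is $\zeta$-accurate,
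$$
\mathbb E[R^\star]\le K\zeta+\sum_k\mathbb E\bigl[|u_k-u_k^\star|\,|h_k-h_k^\star|\bigr].
$$
On the band,
$$
|u_k-u_k^\star|\le\frac{|\theta_k-F_k^\star|}{d_k}+\frac{3\gamma|d_k-D_k^\star|}{d_kD_k^\star}\le\frac{12\,\mathcal E_k}{p_k}.
$$
Off the band, $|u_k-u_k^\star|\lesssim|2\eta_k-1|/p_k$. By (5), (6) and the Cauchy–Schwarz inequality, $\mathbb E[R^\star]/K\lesssim\|\mathcal E\|\|\mu\|+\zeta$. Combining this with Step 2 yields
$$
\|\mu\|\lesssim\kappa\|\mathcal E\|+\sqrt{\kappa\zeta}. \tag{7}
$$

**Step 4: little disagreement implies accurate parameters.** We have the identities
$$
F_k(h)-F_k^\star=\frac{\mathbb E[(2\eta_k-F_k^\star)(h_k-h_k^\star)]}{D_k(h)},\qquad
D_k(h)-D_k^\star=\mathbb E[h_k-h_k^\star].
$$
Split both expectations at the band, and use (5) and $D_k(h)\ge p_k$. This gives
$$
W_k:=\min\Bigl\{5,\;|F_k(h)-F_k^\star|+\frac{\gamma|D_k(h)-D_k^\star|}{p_k}\Bigr\}\lesssim\gamma\mu_k+\min\{1,o_k\}.
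$$
By (6), $\|\min\{1,o\}\|\lesssim\sqrt\zeta$. If $\kappa\gamma\le1$, then (7) gives $\|W\|\le C(\kappa\gamma\|\mathcal E\|+\sqrt\zeta)$ for an absolute constant $C\ge1$.

Set $c_0=1/(2C)$, so that $\|W\|\le\|\mathcal E\|/2+C\sqrt\zeta$. Clipping does not increase the errors, so the next round has errors $\mathcal E_k'\le W_k+2\zeta$. By induction, $\|W\|\lesssim2^{-T}+\sqrt\zeta$ in round $T$. Finally, $M(h^\star)-M(h)\le\|W\|$. $\blacksquare$

## D Proof of Theorem 4

We reduce from the following problem. There is an $\varepsilon_0>0$ such that it is NP-hard to estimate the independence number $\iota$ of a 3-regular graph on $n$ vertices to within $\varepsilon_0n$ (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006). We may assume that $n$ exceeds any constant depending on $J$, $\rho$ and $b$.

Constants in $O(\cdot)$ depend only on $\rho$ and $b$. Let $\alpha>0$ be a small rational, also depending only on $\rho$ and $b$. Set
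$$
\tau=\rho J,\quad V=\tfrac14\min\{1,\rho\}(1-J),\quad m=\alpha^2JV,\quad g=m(1-\tau),\quad \xi=\alpha V(1-\tau).
$$

**The table.** There is one class for each vertex. We specify label masses so that each class has total mass $1$, and dividing by $n$ gives the table.

- Each vertex $k$ has a *clean point*, with mass $J-\frac52g$ of label $k$.
- Each vertex $k$ has a *borderline point*, with mass $JV$ of label $k$ and mass $V/\rho$ divided equally among the other labels.
- Each edge has an *edge point*, with mass $m(1+\xi)$ of one endpoint's label and mass $m(1-\xi)$ of the other's.
- One *common point* holds the remaining mass of every label. For small $\alpha$, this remainder lies in $[(1-J)/4,\,1]$.

The *own points* of class $k$ are its clean point, its borderline point and its three edge points. At every other point, the odds $\eta_k/(1-\eta_k)$ are at most $\max\{1/(n-2),\,4/((n-1)(1-J))\}$. For large $n$, this is below $\min\{\tau/2,\,1/8\}$.

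**Canonical classifiers.** Suppose that class $k$ receives its clean point, a fraction $y_k$ of its borderline point, fractions $z_{ke}$ of its edge points, and nothing else. Write $z_k=\sum_ez_{ke}$. The borderline point contributes zero to $r_k-Jv_k$, so
$$
J_k-J=\frac{N_k}{1+y_kV+\rho m\sum_ez_{ke}(1\mp\xi)},\qquad
N_k=g\bigl(z_k-\tfrac52\bigr)+m\xi(1+\tau)\sum_e\pm z_{ke}. \tag{8}
$$
The signs record which endpoint has the larger mass. The last term of $N_k$ has absolute value at most $6\alpha gV$, so $|N_k|\le3g$.

The best choice of $y_k$ is $1$ if $N_k<0$ and $0$ otherwise. Call a classifier *canonical* if it has this form, with this choice of $y_k$, for every $k$. A canonical classifier has $|J_k-J|\le3g$. For small $\alpha$, this gives the bound stated in part (a), and also $J_k\ge J/2$.

Any classifier can be made canonical without lowering any $J_k$, by keeping only the fractions $z_{ke}$. Indeed, the points that class $k$ does not own add some $r'$ to $r_k$ and some $v'$ to $v_k$, with $r'\le(J/2)v'$. So $J_k$ is at most the larger of $J/2$ and its value on own points alone. Both are at most the canonical value.

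**Proof of (a).** We have $\max_{y\in\{0,1\}}N/(1+yV)=(N+VN_+)/(1+V)$, which is 1-Lipschitz in $N$. Dropping the edge term from the denominator of (8) changes $J_k$ by $O(gm)$. Linearizing $\phi$ at $J$ costs $O(g^2)$. Since $g\le m\le\alpha^2V$, every canonical classifier satisfies
$$
\phi(J_k)=\phi(J)+\frac{\phi'(J)\,g}{1+V}\Bigl[\bigl(z_k-\tfrac52\bigr)+V\bigl(z_k-\tfrac52\bigr)_+\Bigr]+O(\alpha gV).
$$

The sum of the brackets over $k$ is increasing and convex in the fractions $z_{ke}$. It is therefore maximized by giving each edge entirely to one endpoint. Then $\sum_kz_k=3n/2$, and the sum equals $-n+\frac V2|S|$, where $S$ is the set of vertices that receive all three of their edges. The set $S$ is independent, and every independent set can be made a subset of $S$. Hence
$$
\max_hM(h)=\phi(J)+\frac{\phi'(J)\,g}{1+V}\Bigl(\frac{V\iota}{2n}-1\Bigr)+O(\alpha gV).
$$

The optimum over complete classifiers differs from this by at most $1/n$, which is below $\alpha gV$ for large $n$. So an estimate of either optimum to within $\alpha gV$ determines $\iota/n$ to within $O(\alpha)$. This is less than $\varepsilon_0$ for small $\alpha$. Finally,
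$$
\alpha gV=\tfrac1{16}\alpha^3\min\{1,\rho\}^2\,J\,G(J),
$$
which proves (a).

**Proof of (b).** Now $\rho=1$, $J=1-\gamma$, $V=\gamma/4$, $\xi=\alpha V\gamma$ and $g=m\gamma\le\alpha\xi$. Let $F=\phi(J)$, so that $1-F=\gamma/(1+J)\in[\gamma/2,\,4\gamma/7]$. Let $h^\star$ be a canonical optimal classifier. Margins do not depend on the normalization of the masses, so we continue to give each class mass $1$. Then
$$
F_k^\star=F+O(g)\ge1-\gamma,\qquad D_k^\star=(1+J)(1+y_kV)+O(m).
$$

*Edge points.* The gain of an endpoint $k$ is
$$
u_k^\star=\frac{1-F\pm\xi}{(1+J)(1+y_kV)}+O(\alpha\xi)>0,
$$
and all other classes have negative gains. If the two endpoints have the same value of $y$, their gains differ by at least $\frac{16}{17}\xi-O(\alpha\xi)$. Otherwise, they differ by at least $\frac4{17}\gamma V-O(\xi)=\frac4{17}\xi/\alpha-O(\xi)$. For small $\alpha$, both endpoints therefore have margin at least $\xi/2$. By optimality, $h^\star$ gives each edge entirely to one endpoint.

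*Borderline points.* Each $z_k$ is now an integer. So (8) gives $|N_k|\ge g/4$ and $|J_k(h^\star)-J|\ge g/8$. At the borderline point of $k$ we have $2\eta_k=F$, and all other gains are negative. The margin there is $|F-F_k^\star|\ge g/16$.

*Other points.* Class $k$ has margin at least $1$ at its clean point. At points that it does not own, $2\eta_k\le1/4$, so its margin is at least $1/2$.

Given $Y=k$, these three kinds of points have probability at most $6m$, $JV$ and $1$, respectively. Thus, for every $s>0$,
$$
\mathbb P[\Delta_k\le s\mid Y=k]\le s\Bigl(\frac{12m}{\xi}+\frac{16JV}{g}+2\Bigr)\le\frac s\gamma\Bigl(12\alpha+\frac{16}{\alpha^2}+1\Bigr).
$$
This is Assumption 1 with $\kappa=C_1/\gamma$. $\blacksquare$
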